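# SHATTERING CONDITIONS FOR QUANTILE REGRET AND $L_r$-CONVERGENCE OF DEPENDENT EMPIRICAL PROCESSES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential prediction over a class $\mathcal F$ of binary functions is governed by the Littlestone dimension when the forecaster must compete with every function. If $\mathcal F$ carries a probability measure $\mu$ and a fraction $\beta$ of it may be disregarded, the standard guarantee is of order $\sqrt{n\log(1/\beta)}$, whatever the class. We determine the optimal guarantee for each binary class and each measure. Let $L_\beta$ be the largest depth of a mistake tree all of whose leaves have measure greater than $\beta$. Whenever $L_\beta\ge1$, the minimax $\beta$-quantile regret after $n$ rounds is of order $\sqrt{n\min\{n,L_\beta\}}$, and one forecaster attains it for all $\beta$ and $n$. For $[-1,1]$-valued classes we prove an upper bound by the integral of the square root of a scale-sensitive version of $L_\beta$, with no logarithmic factor and no regularity assumption. The same quantities bound the $L_r(\mu)$ distance between the empirical measure of arbitrary dependent data and the average of their conditional laws. For binary classes they give its worst-case mean, up to universal constants and an additive term of order $n^{-1/2}$.

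*Key words and phrases.* Empirical Processes, Quantile Regret, Littlestone Dimension, Touchstone Classes, Sequential Rademacher Averages.

## 1. Introduction

Uniform laws of large numbers and learnability are two aspects of one property of a function class. For independent data both are governed by the Vapnik-Chervonenkis dimension. For dependent or adversarial data both are governed by the Littlestone dimension [11, 2, 15, 1]. In either setting every function of the class counts, however exceptional.

Caponnetto, De Vito and Pontil [4] relaxed this requirement. They endowed the class $\mathcal F$ with a probability measure $\mu$ and replaced the supremum over $\mathcal F$ by the $L_r(\mu)$ norm. They bounded the resulting error by an entropy integral, for independent data, and presented the result as a relaxation of learnability.

Online learning has a relaxation of the same kind, the *quantile regret* of Chaudhuri, Freund and Hsu [6]. The forecaster is asked to do nearly as well as all functions outside a set of measure $\beta$, and that set may depend on the data. Two upper bounds are available after $n$ rounds. They are of order

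$$\sqrt{n\,\mathrm{Ldim}(\mathcal F)}\qquad\text{and}\qquad\sqrt{n\log(1/\beta)},$$

where $\mathrm{Ldim}$ is the Littlestone dimension. The first ignores the measure and the second ignores the class. Both can be far from optimal for the same pair $(\mathcal F,\mu)$.

In this paper we find the quantity that replaces them. Let $L_\beta$ be the largest depth of a mistake tree in which every path is followed by a set of functions of measure greater than $\beta$. For every $\{0,1\}$-valued class, every $\mu$, and every $\beta$ with $L_\beta\ge1$, we prove that

$$\text{minimax }\beta\text{-quantile regret}\ \asymp\ \sqrt{n\min\{n,L_\beta\}},\tag{1}$$

with universal constants. The same $\beta$ appears on both sides, and a single forecaster is optimal for all $\beta$ and $n$. Since $L_\beta\le\min\{\mathrm{Ldim}(\mathcal F),\log_2(1/\beta)\}$, both bounds above are consequences of (1).

The upper bound is proved for $[-1,1]$-valued classes, in terms of the integral of the square root of a scale-sensitive dimension. It has a consequence that involves no measure. The theorem of Rudelson and Vershynin [17], which bounds Rademacher averages by such an integral, holds in the sequential setting for every class. To our knowledge this was known only with an additional logarithm or an additional assumption [3]. We also obtain an $L_r$ law of large numbers, in the sense of [4], for arbitrary dependent data.

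For an individual real-valued class our upper and lower bounds may differ by a logarithmic factor, although the upper bound is the best possible in terms of the dimension. The forecaster sees each point before predicting, and we make no claim of computational efficiency.

The paper is organized as follows. Section 2 introduces the framework and three examples. Section 3 reviews the known bounds. Section 4 contains the main results: we define the dimension in Subsection 4.1, treat quantile regret in Subsection 4.2, and treat $L_r$-convergence in Subsection 4.3. The proofs are in Appendices A, B and C.

## 2. Touchstone classes and quantile regret

We write $C,c$ for positive universal constants, and $a\asymp b$ when $cb\le a\le Cb$. Relative entropy is denoted by $\mathrm{KL}$, and $\varepsilon_1,\varepsilon_2,\dots$ are independent uniform signs. Let $X$ be a standard Borel space. We keep the terminology of [4, 18].

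**Definition 1.** *A touchstone class over $X$ is a family $\mathcal F$ of functions from $X$ to $[-1,1]$, with a standard Borel structure and a probability measure $\mu$, such that $(f,x)\mapsto f(x)$ is measurable. It is binary if its functions take values in $\{0,1\}$.*

The definition in [4] includes a further condition, under which essential suprema over $\mathcal F$ are suprema. We do not need it. For a bounded signed measure $M$ on $X$ and $r\in[1,\infty]$, we write $\|M\|_{\mu,r}$ for the $L_r(\mu)$ norm of $f\mapsto\int f\,dM$. We put $d_r(P,P')=\|P-P'\|_{\mu,r}$.

Consider the following game. In round $t$ a point $x_t\in X$ is revealed and the forecaster announces $\hat y_t\in[-1,1]$. Then a convex $1$-Lipschitz loss $\ell_t:[-1,1]\to\mathbb R$ is revealed. The forecaster knows $(\mathcal F,\mu)$, and nothing is assumed about the points or the losses.

**Definition 2.** *The regret against $f$, and the $\beta$-quantile regret for $\beta\in[0,1)$, are*

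$$\mathrm{Reg}_n(f)=\sum_{t=1}^n\big(\ell_t(\hat y_t)-\ell_t(f(x_t))\big),\qquad \mathrm{Reg}_n^\beta=\inf\{a:\mu(\mathrm{Reg}_n>a)\le\beta\}.$$

*The minimax value $\mathrm{Val}_n(\beta)$ is the infimum over forecasters of the supremum of $\mathrm{Reg}_n^\beta$ over all sequences of points and losses.*

The first two of our running examples come from [4].

**Example 1.** *Half-lines.* Let $X=\mathbb R$ and $f_a(x)=\mathbf 1\{x\le a\}$, where the law of the parameter $a$ has no atoms.

**Example 2.** *Binary digits.* Let $X=(0,1)$ and let $b_i(x)$ be the $i$-th binary digit of $x$. Give $b_i$ an arbitrary weight $\mu_i>0$, with $\sum_i\mu_i=1$. Any finite set of digits can be prescribed, so this is the problem of prediction with countably many unrestricted experts.

**Example 3.** *Sparse random functions.* Let $X=\mathbb N$ and $\mathcal F=\{0,1\}^{\mathbb N}$. Under $\mu$ the values $f(x)$ are independent and equal $1$ with probability $p\in(0,\frac12]$.

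## 3. Uniform regret and regret relative to a prior

We begin with the classical notion of a shattered tree.

**Definition 3.** *A tree of depth $k\ge0$ assigns a point $x_u\in X$ and a level $s_u\in\mathbb R$ to each sign sequence $u$ of length less than $k$. Its cells at scale $\gamma>0$ are the $2^k$ disjoint sets*

$$F_v=\{f\in\mathcal F:\ v_i\,(f(x_u)-s_u)\ge\gamma/2\ \text{ for } u=(v_1,\dots,v_{i-1}),\ 1\le i\le k\},\qquad v\in\{-1,1\}^k .$$

*The sequential fat-shattering dimension $\mathrm{fat}(\gamma)$ is the supremum of the depths of trees whose cells are all nonempty.*

For a binary class and $\gamma\le1$, this is the Littlestone dimension. If it equals $L$, with $1\le L\le n$, the minimax regret against all of $\mathcal F$ is of order $\sqrt{nL}$. The lower bound is due to Ben-David, Pál and Shalev-Shwartz [2], and the matching upper bound to Alon et al. [1].

For real-valued classes, Rakhlin, Sridharan and Tewari [15, 16] control both regret and uniform martingale laws of large numbers by the sequential Rademacher average

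$$\mathfrak R_n(\mathcal F)=\sup_\xi\ \mathbb E\sup_{f\in\mathcal F}\sum_{t=1}^n\varepsilon_tf(\xi_t).$$

The first supremum is over *predictable* sequences $\xi_t=\xi_t(\varepsilon_1,\dots,\varepsilon_{t-1})\in X$. Block, Dagan and Rakhlin [3] bound the relevant entropy at scale $\gamma$ by a multiple of $\mathrm{fat}(c\gamma)\log(C/\gamma)$. They remove the logarithm from the resulting integral under an additional assumption on the class.

The second line of work uses only the measure. There are forecasters such that, for every probability measure $q$ on $\mathcal F$,

$$\int\mathrm{Reg}_n\,dq\le C\sqrt{n\,(1+\mathrm{KL}(q\|\mu))}.\tag{2}$$

See [13, 12], and [10] for second-order variants. Taking for $q$ the measure $\mu$ conditioned on a set gives $\mathrm{Reg}^\beta_n\le C\sqrt{n\log(e/\beta)}$. Negrea et al. [12] showed that this order is optimal for finitely many unrestricted experts with the uniform measure.

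Finally, let $P_n$ be the empirical measure of $n$ independent samples from $P$. By [4, Theorem 3 and Proposition 5], for $\delta<\frac12$ and with probability at least $1-\delta$,

$$d_r(P,P_n)\le\frac C{\sqrt n}\Big(\min\{I_r(\mathcal F,\mu),\sqrt r\}+\sqrt{\log(1/\delta)}\Big),\tag{3}$$

where $I_r$ is a uniform entropy integral. None of these results is used in our proofs.

All three examples have infinite Littlestone dimension. In Example 3 this cannot be repaired by discarding a set of functions in advance. Indeed, let $\mu(V)>0$ and $k\ge1$. By martingale convergence, $V$ has conditional measure greater than $1-p^k$ given some pattern on finitely many coordinates. Hence $V$ realizes every pattern on $k$ further coordinates.

## 4. Main results

### 4.1. The weighted shattering dimension

We ask the cells of a tree to be heavy, rather than merely nonempty.

**Definition 4.** *For $\beta\in[0,1)$, $\gamma>0$ and measurable $V\subset\mathcal F$, let $D_\beta(\gamma,V)$ be the supremum of the depths of trees whose cells at scale $\gamma$ satisfy*

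$$\mu(V\cap F_v)>\beta\qquad\text{for all }v.$$

*It is $-1$ if $\mu(V)\le\beta$. We write $D_\beta(\gamma)=D_\beta(\gamma,\mathcal F)$ and, for a binary class, $L_\beta=D_\beta(1)$. The associated integrals are*

$$J_n(\beta)=\int_0^1\sqrt{\min\{n,D_\beta(\gamma)\}}\,d\gamma,\qquad J_{n,r}=\|J_n\|_{L_r(0,1)}.$$

**Proposition 1.** *The following properties hold.*

(a) *$D_\beta(\gamma)$ is non-increasing in $\beta$ and $\gamma$, and $D_\beta(\gamma)\le\min\{\mathrm{fat}(\gamma),\log_2(1/\beta)\}$.*

(b) *$J_n$ is non-increasing and right-continuous, and it vanishes on $[\frac12,1)$.*

(c) *For a binary class, $J_n(\beta)=\sqrt{\min\{n,L_\beta\}}$.*

(d) *For $r\in[1,\infty]$, $\ J_{n,r}\le1+3\sup_{0<\beta<1}\beta^{1/r}J_n(\beta)$.*

In the examples we take $\beta>0$.

**Example 1 (cont.)** Splitting repeatedly at conditional medians gives $2^k$ cells of measure $2^{-k}$. Thus $L_\beta$ is the largest $k$ with $2^{-k}>\beta$.

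**Example 2 (cont.)** Let $N_\beta$ be the largest number of disjoint sets of indices of measure greater than $\beta$. These sets may be taken finite, and any $2^k$ of them can be placed in the cells of a tree. Hence $L_\beta=\lfloor\log_2N_\beta\rfloor$.

Put $\Sigma_\beta=\sum_i\min\{1,\mu_i/\beta\}$. Each set contributes at least $1$ to this sum, so $N_\beta\le\Sigma_\beta$. Grouping the weights $\mu_i\le\beta$ greedily into sets of measure in $(\beta,2\beta]$ gives $N_\beta\ge(\Sigma_\beta-1)/2$. Therefore $L_\beta=\log_2\Sigma_\beta+O(1)$.

**Example 3 (cont.)** If all cells of a tree are nonempty, the points along each path are distinct. The lightest cell then has measure $p^k$. Thus $L_\beta$ is the largest $k$ with $p^k>\beta$.

### 4.2. Bounds on the quantile regret

The next theorem is the main result of the paper.

**Theorem 1.** *For every touchstone class there is a forecaster with the following property. For all $n$, all sequences of points and losses, all $\beta\in[0,1)$, and all probability measures $q\ll\mu$ with $\beta q\le\mu$,*

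$$\int\mathrm{Reg}_n\,dq\le C\sqrt n\,\big(1+J_n(\beta)\big).\tag{4}$$

*In particular, $\mathrm{Reg}^\beta_n\le C\sqrt n\,(1+J_n(\beta))$ for all $n$ and $\beta$ simultaneously.*

The proof follows [2, 1] in turning Littlestone's algorithm into a randomized expert that guesses its own mistakes. Two further ideas are needed.

First, when the set $V$ of surviving functions has measure at most $\beta$, the expert draws a function from $\mu(\cdot\mid V)$ and follows it. This has no cost in relative entropy, because the restriction of $q$ to $V$ is dominated by $\mu(\cdot\mid V)$. That is why nothing is lost in $\beta$.

Second, each scale has its own set of surviving functions, and each update records only a sign. That is why no factor $\log(1/\gamma)$ appears.

**Theorem 2.** *If $D_\beta(\gamma)\ge1$, then*

$$\mathrm{Val}_n(\beta)\ge\frac\gamma4\sqrt{n\min\{n,D_\beta(\gamma)\}}.$$

*This holds even if the losses are restricted to $\ell_t(y)=|y-y_t|$, with labels $y_t\in\{-1,1\}$ or, for a binary class, $y_t\in\{0,1\}$.*

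Together with Proposition 1(c), the two theorems give the characterization (1).

**Corollary 1.** *For a binary touchstone class and every $\beta$ with $L_\beta\ge1$,*

$$\mathrm{Val}_n(\beta)\asymp\sqrt{n\min\{n,L_\beta\}}.$$

*The forecaster of Theorem 1 attains this order for all such $\beta$ and all $n$. If $L_\beta=0$, then $\mathrm{Val}_n(\beta)\le C\sqrt n$.*

We can also identify the optimal form of (2) for a given binary class and prior.

**Corollary 2.** *Let $\kappa\ge1$ and $\Lambda=\sup_{s\ge\kappa}\frac\kappa s\,J_n(e^{-s})$. The forecaster of Theorem 1 satisfies*

$$\sup_{q:\ \mathrm{KL}(q\|\mu)\le\kappa}\ \int\mathrm{Reg}_n\,dq\le C\sqrt n\,(1+\Lambda).$$

*If the class is binary, then for every forecaster there is a sequence on which the left side is at least $c\sqrt n\,\Lambda$.*

The case $\beta=0$ gives the sequential form of the Rudelson-Vershynin theorem.

**Corollary 3.** *For every nonempty class $\mathcal F$ of real functions on a set,*

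$$\mathfrak R_n(\mathcal F)\le C\sqrt n\int_0^\infty\sqrt{\min\{n,\mathrm{fat}(\gamma)\}}\,d\gamma .$$

For real-valued classes, Theorem 2 involves a single scale while Theorem 1 integrates over scales. Put $m=\min\{n,\log_2(1/\beta)\}$ and suppose $m\ge1$. Splitting the integral at $m^{-1/2}$ gives

$$J_n(\beta)\le1+\tfrac12(\log m)\sup_{\gamma\le1}\gamma\sqrt{\min\{n,D_\beta(\gamma)\}},$$

which bounds the gap between the two theorems. The integral cannot be replaced by a smaller functional of the dimension.

**Proposition 2.** *Let $v:(0,1]\to\{0,1,\dots,n\}$ be non-increasing. There is a finite class, with the uniform measure, such that $D_0(\gamma)\le v(\gamma)$ for all $\gamma\in(0,1]$ and*

$$\mathrm{Val}_n(0)\ge c\sqrt n\int_0^1\sqrt{v(\gamma)}\,d\gamma.$$

In the examples we assume $1\le L_\beta\le n$.

**Example 1 (cont.)** The value is of order $\sqrt{n\log(1/\beta)}$. Half-lines are as hard as unrestricted experts.

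**Example 2 (cont.)** The value is of order $\sqrt{n\log\Sigma_\beta}$. For $\mu_i=2^{-i}$ and small $\beta$, this is $\sqrt{n\log\log(1/\beta)}$.

**Example 3 (cont.)** The value is of order $\sqrt{n\log(1/\beta)/\log(1/p)}$. For $\beta=p^2$ this is $\sqrt n$, uniformly in $p$. The bound obtained from (2) is larger by a factor of order $\sqrt{\log(1/p)}$, and the Littlestone bound is infinite.

### 4.3. Bounds on $d_r$ for dependent data

Let $x_1,\dots,x_n$ be random points adapted to a filtration $(\mathcal G_t)$, and let $P^{(t)}$ be the conditional law of $x_t$ given $\mathcal G_{t-1}$. Put

$$P_n=\frac1n\sum_t\delta_{x_t},\qquad\bar P_n=\frac1n\sum_tP^{(t)}.$$

For independent samples from $P$, with their natural filtration, $\bar P_n=P$. Let $W_{n,r}$ be the supremum of $\mathbb E\,d_r(\bar P_n,P_n)$ over all adapted sequences.

**Theorem 3.** *Let $(\mathcal F,\mu)$ be a touchstone class and $r\in[1,\infty]$.*

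(a) *For every adapted sequence and every $\delta\in(0,\frac12)$, with probability at least $1-\delta$,*

$$d_r(\bar P_n,P_n)\le\frac C{\sqrt n}\Big(J_{n,r}+\sqrt{\log(1/\delta)}\Big).$$

(b) *If the class is binary, then*

$$1+\sqrt n\,W_{n,r}\ \asymp\ 1+\sup_{0<\beta<1}\beta^{1/r}\sqrt{\min\{n,L_\beta\}}.$$

Part (a) has the form of (3), with no assumption on the dependence. Part (b) and Corollary 1 show that, for binary classes, the one function $\beta\mapsto L_\beta$ governs both the relaxed law of large numbers and relaxed learnability.

In Example 1 the right side of (b) is of order $\sqrt{\min\{n,r\}}$. On the other hand, $I_r$ is bounded in $r$ for this class [4], so the entropy bound in (3) does not extend to dependent data. In Example 3 the right side of (b) is of order $1+\sqrt{\min\{n,r/\log(1/p)\}}$.

## Appendix A. Proofs of results from Subsection 4.1

*Proof of Proposition 1.* (a) Monotonicity and the bound by $\mathrm{fat}(\gamma)$ follow from the definition. The cells are disjoint, so a tree of depth $k$ with all cells heavier than $\beta$ has $2^k\beta<1$.

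(b) The last inequality gives $D_\beta(\gamma)=0$ for $\beta\ge\frac12$. A tree has finitely many cells, so $D_\beta(\gamma)=\sup_{\beta'>\beta}D_{\beta'}(\gamma)$. Right-continuity follows by monotone convergence.

(c) If all cells are nonempty, each node must separate the value $0$ from the value $1$. The cells are then the same as with levels $\frac12$ and scale $1$. Hence $D_\beta(\gamma)=L_\beta$ for $\gamma\in(0,1]$.

(d) The case $r=\infty$ is clear. For finite $r$, call the supremum $A$ and substitute $\beta=e^{-u}$. We have $\beta J_n(\beta)^r\le A^r$, and (a) gives $J_n(e^{-u})\le\sqrt{2u}$. For $u\ge2r^2$ we have $r\log(2u)\le r\sqrt{2u}\le u$. Therefore

$$J_{n,r}^r\le2r^2A^r+\int_{2r^2}^\infty e^{-u/2}\,du\le(3A)^r+1.\qquad\square$$

## Appendix B. Proofs of results from Subsection 4.2

We work with a *linear game*. After seeing $x_1,\dots,x_t$ and $g_1,\dots,g_{t-1}$, the forecaster announces any real number $z_t$, and then receives $g_t\in[-1,1]$. Its regret against $q$ is

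$$\sum_tg_t\big(\bar q(x_t)-z_t\big),\qquad\text{where }\ \bar q(x)=\int f(x)\,dq(f).$$

The following reduction is standard; compare [7].

**Lemma 1.** *A regret bound against $q$ that holds on all sequences in the linear game can be attained in the game of Section 2, and conversely.*

*Proof.* Let $\hat y_t$ be the projection of $z_t$ on $[-1,1]$. Extend $\ell_t$ to $\mathbb R$ with slope $-1$ to the left of $-1$ and slope $1$ to the right of $1$. The extension is convex and $1$-Lipschitz. Let $-g_t$ be its right derivative at $z_t$. Then

$$\ell_t(\hat y_t)-\ell_t(f(x_t))\le\ell_t(z_t)-\ell_t(f(x_t))\le g_t\,(f(x_t)-z_t).$$

For the converse, use the losses $\ell_t(y)=-g_ty$. $\square$

The proof of Theorem 1 rests on four more lemmas. The first is a form of exponential weights with a second-order correction; compare [10].

**Lemma 2.** *Let $h_1,\dots,h_n$ be bounded random variables under a probability measure $\Pi$. Let $g_t\in[-1,1]$ and $\eta>0$. Put*

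$$w_t=\prod_{s\le t}\frac{e^{\eta g_sh_s}}{\cosh(\eta h_s)},\qquad z_t=\frac{\mathbb E_\Pi[w_{t-1}\tanh(\eta h_t)]}{\eta\,\mathbb E_\Pi w_{t-1}}.$$

*Then, for every probability measure $Q\ll\Pi$,*

$$\sum_tg_t(\mathbb E_Qh_t-z_t)\le\frac{\mathrm{KL}(Q\|\Pi)}\eta+\frac\eta2\,\mathbb E_Q\sum_th_t^2 .$$

*Proof.* By convexity, $e^{ga}\le\cosh a+g\sinh a$ for $|g|\le1$. Hence $\mathbb E_\Pi w_t\le(1+\eta g_tz_t)\,\mathbb E_\Pi w_{t-1}$, and $\log\mathbb E_\Pi w_n\le\eta\sum_tg_tz_t$. Now use the Gibbs variational inequality

$$\mathbb E_Q\log w_n\le\mathrm{KL}(Q\|\Pi)+\log\mathbb E_\Pi w_n$$

and the bound $\log\cosh a\le a^2/2$. $\square$

Note that $z_t$ depends only on $g_1,\dots,g_{t-1}$ and on the joint law of $h_1,\dots,h_t$.

Until the end of Lemma 5 we fix $n$ and $\beta$. Put $\gamma_j=2^{-j}$ for $j\ge-1$, and

$$k_j=1+\min\{n,D_\beta(\gamma_j)\}\quad(j\ge0),\qquad S=\sum_{j\ge0}\gamma_j\sqrt{k_j}.$$

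Monotonicity in $\gamma$ gives $S\le2+2J_n(\beta)$. The next lemma is the basic step of Littlestone's algorithm [11], adapted to Definition 4.

**Lemma 3.** *Let $j\ge0$, $x\in X$, and $0\le d=D_\beta(\gamma_j,V)<\infty$. There is $c=c_j(V,x)\in[-1,1]$ such that both sets*

$$V^\pm=\{f\in V:\ \pm(f(x)-c)\ge\gamma_j\}$$

*satisfy $D_\beta(\gamma_j,V^\pm)<d$.*

*Proof.* Let $c$ be the largest point of $\gamma_j\mathbb Z\cap[-1,1]$ for which $V'=\{f\in V:f(x)\ge c\}$ has dimension $d$. The point $-1$ qualifies, so $c$ exists. The set $V^+$ has smaller dimension, either by maximality or because it is empty.

Suppose that $V^-$ had dimension $d$. Attach trees of depth $d$ for $V'$ and $V^-$ to a root with point $x$ and level $c-\gamma_j/2$. This gives $D_\beta(\gamma_j,V)\ge d+1$, a contradiction. $\square$

**Runs.** Suppose that $k_j\le n$, so that $k_j=1+D_\beta(\gamma_j)$. A *run at scale $j$* maintains a set $V$, initially $\mathcal F$. It is *active* while $\mu(V)>\beta$, and *stopped* afterwards.

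In round $t$ an active run announces $c_t=c_j(V,x_t)$ and then takes one of three actions. Action $0$ leaves $V$ unchanged, and action $\pm$ replaces $V$ by $V^\pm$. A stopped run announces $c_t=\varphi(x_t)$, for a *fallback function* $\varphi\in\mathcal F$, and takes action $0$.

By Lemma 3 a run takes at most $k_j$ nonzero actions. Given the points $x_t$, the sets $V$ are determined by the record $\omega$ of actions. They do not depend on $\varphi$.

We consider two laws for $\omega$.

- Under the *blind* law $\pi$, an active run takes each of the actions $+$ and $-$ with probability $\rho=k_j/(4n)$.
- The *guided* law $Q^f_l$ depends on $f\in\mathcal F$ and an integer $l\ge0$. If $f\in V^+$ or $f\in V^-$, an active run takes the corresponding action with probability $p=\min\{1,8^lk_j/n\}$. In all other cases it takes action $0$.

**Lemma 4.** *Fix $x_1,\dots,x_n$. Under $Q^f_l$, with fallback $\varphi=f$, the following hold.*

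(a) *The function $f$ belongs to $V$ at all times.*

(b) *$Q^f_l(\omega)\le e^{3k_j(l+1)}\pi(\omega)$ for every $\omega$.*

(c) *The expected number of rounds with $|f(x_t)-c_t|\ge\gamma_j$ is at most $k_j+8^{-l}n$.*

*Proof.* Part (a) holds by construction.

For (b), each nonzero action contributes at most $p/\rho\le4\cdot8^l$ to the likelihood ratio. Each action $0$ contributes at most $(1-2\rho)^{-1}\le e^{4\rho}$. The ratio is therefore at most $(4e\cdot8^l)^{k_j}$.

For (c), such a round can occur only while the run is active. By (a), it then leads to a nonzero action with conditional probability $p$. The expected number of these rounds is thus at most $k_j/p\le k_j+8^{-l}n$. $\square$

**Lemma 5.** *There is a forecaster for $n$ rounds of the linear game, depending on $n$ and $\beta$, whose regret is at most $CS\sqrt n$ against every probability measure $q\ll\mu$ with $\beta q\le\mu$.*

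*Proof.* Put

$$K_m=3\sum_{j=0}^mk_j\,(m-j+1),\qquad K_{-1}=0.$$

Since $\sum_{l\ge0}2^{-l}\sqrt{l+1}\le4$, we have

$$\sum_{m\ge0}\gamma_m\sqrt{K_m}\le7S.\tag{5}$$

Let $N\ge-1$ be the largest integer with $\sum_{m=0}^N\sqrt{K_m}\le\sqrt n$. For $j\le N$ we have $k_j\le K_j\le n$, so runs at scale $j$ are defined. By maximality of $N$ and (5),

$$\gamma_N\sqrt n\le2\gamma_{N+1}\sum_{m=0}^{N+1}\sqrt{K_m}\le14S.\tag{6}$$

*Step 1: merging the scales.* For $0\le m\le N$, *layer $m$* consists of $m+1$ runs, one at each scale $j=0,\dots,m$. Different layers use different runs. We merge the announcements $c^0,\dots,c^m$ of a layer in round $t$ from coarse to fine, in the spirit of [8]. Set $u_{-1}=0$, and let $u_j$ be the projection of $c^j$ on the interval

$$[u_{j-1}-\gamma_{j-1},\ u_{j-1}+\gamma_{j-1}].$$

The output of the layer is $y^m_t=u_m$. We also set $y_t^{-1}=0$.

Let $y\in[-1,1]$. Let $i$ be the first scale with $|y-c^i|\ge\gamma_i$, with $i=m+1$ if there is none. By induction, $|y-u_j|\le\gamma_j$ for $-1\le j<i$. Indeed, $y$ lies in the interval on which $c^j$ is projected, so the projection does not increase the distance to $y$. The remaining steps move $u$ by at most $2\gamma_{i-1}$ in total. Hence $|y-u_m|\le3\gamma_{i-1}$, and

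$$(y-y_t^m)^2\le9\gamma_m^2+36\sum_{j=0}^m\gamma_j^2\,\mathbf 1\{|y-c^j|\ge\gamma_j\}.\tag{7}$$

For the analysis, fix $q$ and the points $x_1,\dots,x_n$. Define a law $Q$ as follows. Draw $f$ from $q$ and use it as the fallback of every run. Given $f$, the runs are independent, and the run at scale $j$ in layer $m$ has law $Q^f_{m-j}$. By (7) and Lemma 4(c),

$$\mathbb E_Q\sum_t(f(x_t)-y^m_t)^2\le9n\gamma_m^2+36\sum_{j\le m}\gamma_j^2\,(k_j+8^{j-m}n)\le81n\gamma_m^2+36S^2\le e_m^2,\tag{8}$$

where $e_m=9\gamma_m\sqrt n+6S$. The bound also holds for $m=-1$. Put $h^m_t=y^m_t-y^{m-1}_t$. Since $e_{m-1}\le2e_m$,

$$\mathbb E_Q\sum_t(h_t^m)^2\le9e_m^2.\tag{9}$$

*Step 2: the forecaster.* For $0\le m\le N$ we define a law $\Pi_m$ for the runs of layers $m$ and $m-1$. These runs are independent and blind, and they share one fallback $\varphi$. It is drawn at the end of the first round in which one of them stops. Its law is $\mu(\cdot\mid V)$, where $V$ is the set held by the stopped run. Ties are broken in a fixed order, and we use $\mu$ itself if $\mu(V)=0$.

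Under $\Pi_m$, the joint law of $h^m_1,\dots,h^m_t$ is determined by $x_1,\dots,x_t$. Let $z^m_t$ be given by Lemma 2 for these variables, with $\eta=2\sqrt{K_m}/(3e_m)$. The forecaster announces

$$z_t=\sum_{m=0}^Nz^m_t.$$

This rule uses neither $q$ nor the future. Summing one aggregate per scale is the online form of chaining used in [5, 9].

*Step 3: the relative entropy.* Let $\omega$ now denote the joint record of the runs in layers $m$ and $m-1$. Write

$$\Pi_m(\omega,d\varphi)=\pi(\omega)\,\nu_\omega(d\varphi),$$

where $\pi$ is the product of the blind laws. If no run stops under $\omega$, the fallback is never used. For these records we may set $\nu_\omega=q$ without changing the forecaster.

The corresponding marginal of $Q$ is $Q_m(\omega,df)=Q^f(\omega)\,q(df)$, where $Q^f$ is the product of the guided laws. Lemma 4(b) gives

$$Q^f(\omega)\le e^{K_m+K_{m-1}}\pi(\omega)\le e^{2K_m}\pi(\omega).$$

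We claim that

$$Q_m\le e^{2K_m}\,\Pi_m.\tag{10}$$

This is immediate for records in which no run stops. For any other record, let $V$ be the set that defines $\nu_\omega$. By Lemma 4(a), $Q^f(\omega)=0$ unless $f\in V$. If $\mu(V)=0$, then $q(V)=0$ and there is nothing to prove. Otherwise $0<\mu(V)\le\beta$, and for every measurable $B$,

$$q(B\cap V)\le\frac{\mu(B\cap V)}\beta\le\frac{\mu(B\cap V)}{\mu(V)}=\nu_\omega(B).$$

This proves (10). In particular, $\mathrm{KL}(Q_m\|\Pi_m)\le2K_m$.

*Step 4: summation.* Lemma 2, with (9) and (10), gives

$$\sum_tg_t(\mathbb E_Qh^m_t-z^m_t)\le6e_m\sqrt{K_m}.$$

The increments satisfy $\sum_{m=0}^Nh^m_t=y^N_t$. By (8) and the Cauchy-Schwarz inequality,

$$\sum_t|\bar q(x_t)-\mathbb E_Qy^N_t|\le\sqrt n\,e_N.$$

The regret is therefore at most

$$\sqrt n\,e_N+6\sum_{m=0}^Ne_m\sqrt{K_m}.$$

By (6), $e_N\le132S$. By (5) and the definition of $N$, the sum is at most $63S\sqrt n+6S\sqrt n$. $\square$

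*Proof of Theorem 1.* First fix the horizon $n$. For each integer $a\ge1$, Proposition 1(b) shows that there is a smallest $\beta_a\in[0,1)$ with $J_n(\beta_a)\le a$. Lemmas 5 and 1 provide a forecaster with outputs $\hat y^a_t\in[-1,1]$ and regret at most $C\sqrt n(1+a)$ against all $q\ll\mu$ with $\beta_aq\le\mu$.

Run all these forecasters in the linear game. Combine them by Lemma 2, with $h_t(a)=\hat y^a_t$, $\Pi(\{a\})=2^{-a}$ and $\eta=n^{-1/2}$. Taking for $Q$ the point mass at $a$ shows that the regret against forecaster $a$ is at most $\sqrt n\,(a\log2+\frac12)$.

Given $\beta$, choose $a=\lfloor J_n(\beta)\rfloor+1$. Then $\beta_a\le\beta$, so $\beta q\le\mu$ implies $\beta_aq\le\mu$. One more use of Lemma 1 gives (4) for this horizon and all $\beta$. The same bound holds for any initial segment of the $n$ rounds, since it can be completed with zero losses.

To remove the dependence on the horizon, restart at the rounds $2^i$, $i\ge0$, with horizon $2^i$. For a fixed $q$ the regrets of the periods add up. Moreover $J_{2^i}\le J_n$ when $2^i\le n$, and $\sum_{2^i\le n}2^{i/2}\le4\sqrt n$. This proves (4).

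Finally, let $B$ be the set on which $\mathrm{Reg}_n$ exceeds the right side of (4). If $\mu(B)>\beta$, then $q=\mu(\cdot\mid B)$ contradicts (4). $\square$

*Proof of Theorem 2.* We use the block construction of [2]. Let $k=\min\{n,D_\beta(\gamma)\}$. Take a tree of depth $k$ whose cells have measure greater than $\beta$. Divide the rounds into $k$ consecutive blocks, each of length at least $n/(2k)$.

Start at the root. Throughout block $i$, present the point of the current node. At the end of the block, move to the child given by the sign of the sum $T_i$ of the $\varepsilon_t$ in that block, breaking ties arbitrarily. Let $\xi_t$ and $s_t$ be the point and the level used in round $t$. Both are predictable.

Every $f$ in the final cell satisfies

$$\sum_t\varepsilon_tf(\xi_t)\ge Z:=\sum_t\varepsilon_ts_t+\frac\gamma2\sum_{i=1}^k|T_i|.\tag{11}$$

A sum of $b$ independent signs has expected absolute value at least $\sqrt{b/2}$ [19]. Hence

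$$\mathbb EZ\ge\frac\gamma4\sqrt{nk}.\tag{12}$$

Use the label $y_t=\varepsilon_t$, or $y_t=(1+\varepsilon_t)/2$ for a binary class. In both cases

$$\mathrm{Reg}_n(f)\ge\sum_t\varepsilon_t\,(f(\xi_t)-\hat y_t)\qquad\text{for all }f.\tag{13}$$

The final cell has measure greater than $\beta$, so $\mathrm{Reg}_n^\beta\ge Z-\sum_t\varepsilon_t\hat y_t$. The last sum has mean zero. Some sequence of signs therefore gives the stated bound. $\square$

*Proof of Corollary 2.* Let $C$ be the constant of Theorem 1, and put

$$Y=\frac{\kappa\,\mathrm{Reg}_n}{C\sqrt n\,(1+\Lambda)}.$$

For $s\ge\kappa$ we have $1+J_n(e^{-s})\le(1+\Lambda)s/\kappa$. Theorem 1 thus gives $\mu(Y>s)\le e^{-s}$ for $s\ge\kappa$, and so $\int e^{Y/2}d\mu\le2e^{\kappa/2}$. If $\mathrm{KL}(q\|\mu)\le\kappa$, the Gibbs variational inequality gives

$$\int Y\,dq\le3\kappa+2\log2\le5\kappa.$$

This is the upper bound.

For the lower bound, fix $s\ge\kappa$ and use the preceding construction with $\beta=e^{-s}$ and $\gamma=1$. We allow depth $0$, in which case we present a fixed point and take $Z=0$. Let $F_v$ be the final cell, and put

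$$q=\Big(1-\frac\kappa s\Big)\mu+\frac\kappa s\,\mu(\cdot\mid F_v).$$

By convexity, $\mathrm{KL}(q\|\mu)\le\kappa$. The $\mu$-integral of the right side of (13) has mean zero. By (11) and (12), the expectation of $\int\mathrm{Reg}_n\,dq$ is at least $\frac\kappa{4s}\sqrt n\,J_n(e^{-s})$. It remains to choose $s$. $\square$

*Proof of Corollary 3.* Let $\Delta$ be the supremum of $|f(x)-f'(x)|$ over $f,f'\in\mathcal F$ and all $x$. Then $\mathrm{fat}(\gamma)\ge1$ for $\gamma<\Delta$. The cases $\Delta=0$ and $\Delta=\infty$ are trivial.

Otherwise, subtract a fixed member of $\mathcal F$ from all functions and divide by $\Delta$. Both sides of the inequality are divided by $\Delta$. The class is now $[-1,1]$-valued, and the integral is at least $1$.

Fix a predictable sequence $\xi$. It involves finitely many points. For each sequence of signs, choose a function that nearly attains the supremum. Give these finitely many functions the uniform measure. Apply Theorem 1 with $\beta=0$ and $\ell_t(y)=-\varepsilon_ty$, and take expectations. The claim follows from $\mathbb E\sum_t\varepsilon_t\hat y_t=0$ and $D_0\le\mathrm{fat}$. $\square$

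*Proof of Proposition 2.* Put $v_j=v(4^{-j})$, $v_{-1}=0$ and $a_j=v_j-v_{j-1}$. Below, $j$ ranges over the finitely many indices with $a_j\ge1$ in the definitions of $X$ and $f_\theta$. Let

$$X=\prod_j\{1,\dots,a_j\},\qquad f_\theta(x)=\frac14\sum_j4^{-j}\theta_j(x_j),\qquad\theta_j\in\{-1,1\}^{a_j}.$$

Two functions with the same $\theta_i$ for all $i\le j$ differ everywhere by at most $4^{-j}/6$. For $\gamma\in(4^{-j-1},4^{-j}]$ they cannot lie in different cells. Hence $D_0(\gamma)\le v_j\le v(\gamma)$.

Choose $x_1,\dots,x_n$ so that each coordinate cycles through its values, and let $\ell_t(y)=-\varepsilon_ty$. The maximum over $\theta$ separates over the coordinates of the $\theta_j$. As in (12), every forecaster has

$$\mathbb E\max_\theta\mathrm{Reg}_n(f_\theta)\ge\frac{\sqrt n}8\sum_j4^{-j}\sqrt{a_j}.$$

Finally, $\sqrt{v_j}\le\sum_{i\le j}\sqrt{a_i}$ gives

$$\int_0^1\sqrt{v(\gamma)}\,d\gamma\le4\sum_{j\ge0}4^{-j}\sqrt{v_j}\le\frac{16}3\sum_{j\ge0}4^{-j}\sqrt{a_j}.\qquad\square$$

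## Appendix C. Proofs of results from Subsection 4.3

*Proof of Theorem 3.* (a) It suffices to treat finite $r$, since $d_r$ increases to $d_\infty$ and $J_{n,r}\le J_{n,\infty}$. We identify a measure on $X$ with the corresponding element of $L_r(\mu)$, and write $\|\cdot\|$ for the norm.

We first symmetrize as in [15]. For $\lambda>0$, define functions on $L_r(\mu)$ by $U_n(M)=e^{\lambda\|M\|}$ and

$$U_{t-1}(M)=\sup_{x,x'}\ \mathbb E_\varepsilon\,U_t\big(M+\varepsilon(\delta_x-\delta_{x'})\big).$$

They are convex and bounded on bounded sets, hence continuous. For any probability measure $P$, Jensen's inequality and the symmetry in $x,x'$ give

$$\int U_t(M+\delta_x-P)\,dP(x)\le\iint U_t(M+\delta_x-\delta_{x'})\,dP(x)\,dP(x')\le U_{t-1}(M).$$

Iterate this with $P=P^{(t)}$, and then use convexity to separate $x$ from $x'$. We obtain

$$\mathbb E\,e^{\lambda n\,d_r(\bar P_n,P_n)}\le U_0(0)\le\sup_\xi\ \mathbb E\exp\Big(2\lambda\Big\|\sum_t\varepsilon_t\delta_{\xi_t}\Big\|\Big),\tag{14}$$

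where the supremum is over predictable sequences.

Next we pass from regret to a martingale inequality, as in [14]. Fix $\xi$, and run the forecaster of Theorem 1 twice, with the losses $\ell_t(y)=\mp\varepsilon_ty$. Let $\hat y^\pm_t$ be its outputs, and put $Z^\pm=\pm\sum_t\varepsilon_t\hat y_t^\pm$. The regrets in the two games are

$$\pm\sum_t\varepsilon_tf(\xi_t)-Z^\pm.$$

By Theorem 1, the decreasing rearrangement of the positive part of each regret is at most $C\sqrt n(1+J_n(\beta))$. With $b=C\sqrt n\,(1+J_{n,r})$, it follows that

$$\Big\|\sum_t\varepsilon_t\delta_{\xi_t}\Big\|\le2b+|Z^+|+|Z^-|.$$

Each $Z^\pm$ is a sum of $n$ martingale differences bounded by $1$, so $\mathbb E e^{4\lambda|Z^\pm|}\le2e^{8\lambda^2n}$. By the Cauchy-Schwarz inequality, the right side of (14) is at most $2e^{4\lambda b+8\lambda^2n}$. Markov's inequality with $\lambda=u/(16n)$ gives

$$\mathbb P\big[n\,d_r(\bar P_n,P_n)>4b+u\big]\le2e^{-u^2/(32n)}\qquad(u>0).$$

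This proves (a), since $\log(1/\delta)\ge\log2$.

(b) Integrating the bound in (a) gives $\sqrt n\,W_{n,r}\le C(1+J_{n,r})$. The upper bound now follows from Proposition 1(c) and (d).

For the lower bound, take $\beta\in(0,1)$ with $k=\min\{n,L_\beta\}\ge1$. Use the sequence $\xi$ from the proof of Theorem 2, with $\gamma=1$. Fix a point $x_*\in X$. Let $x_t=\xi_t$ if $\varepsilon_t=1$, and $x_t=x_*$ otherwise. With the filtration generated by the signs,

$$n(P_n-\bar P_n)=\frac12\sum_t\varepsilon_t(\delta_{\xi_t}-\delta_{x_*}).$$

By (11), $\|\sum_t\varepsilon_t\delta_{\xi_t}\|_{\mu,r}\ge\beta^{1/r}Z$. Also $\|\delta_{x_*}\|_{\mu,r}\le1$ and $\mathbb E|\sum_t\varepsilon_t|\le\sqrt n$. Together with (12), these give

$$\sqrt n\,W_{n,r}\ge\frac18\,\beta^{1/r}\sqrt k-\frac12.$$

Taking the supremum over $\beta$ completes the proof. $\square$
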